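# How Long Spurious Forgetting Lasts: Collapse and Recovery in a Normalized Associative Memory with a Fixed Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A network finetuned on new facts can lose its old facts and then regain them with no replay. Using simulations and a leading-order argument, Palit et al. (2026) traced this to a common shift of the hidden states in a normalized associative memory. We prove that the effect occurs and determine its size and duration.

We study gradient flow on the first layer of a generic pretrained memory with a fixed readout, a fixed hidden width and a small normalization constant. There are $n\to\infty$ random new facts, whose answers miss part of the vocabulary and whose keys have dimension proportional to $n$. The shift follows a universal curve with height of order $n^{1/4}$. It falls back to order one at an explicit time of order $n\log n$, which we locate up to $O(n)$.

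If the load is small and the readout separates the new answers well, old facts with enough margin are recalled again in that window. If the load is large, the old states stay collapsed forever. A weak correlation between keys and answers causes a phase transition at strength $n^{-1/4}$. Finally, deleting the top singular direction of the update removes the shift only before an explicit deadline of order $n$.

## 1 Introduction

Training on new data damages what a network already knows (McCloskey & Cohen, 1989), but some of the damage is only apparent. A different prompt or a few old examples can bring lost abilities back (Kotha et al., 2024; Zheng et al., 2025). Palit et al. (2026) found a case that needs neither: during finetuning on new facts, recall of the old facts collapses and later returns by itself. They reproduced this in a two-layer associative memory, where shared key structure moves all hidden states together and normalization later pulls them back.

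Their equation for this shift depends on two margins that are measured along a simulated run. It explains a trajectory once the trajectory is known. It does not show that recovery must occur, or say when. Someone who observes a collapse and must decide whether to keep training needs an answer to the following question.

> *How long does spurious forgetting last, and what decides whether it ends?*

We answer it for their memory, with the readout held fixed and the number $n$ of new facts large. All results use the assumptions of Section 2. These include gradient flow, a generic pretrained model of fixed width, Gaussian new keys, and new answers that miss part of the vocabulary.

- **A universal collapse.** After rescaling, the shift converges to one curve with no free parameter. It grows like $t^{1/4}$, peaks at order $n^{1/4}$ and then decays exponentially. Meanwhile, nearly all old facts receive almost the same output, although their individual parts barely move (Theorem 1).
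- **Recovery at a sharp time.** At small load, with a readout that separates the new answers well, old facts with enough margin return within $O(n)$ of an explicit time of order $n\log n$. At large load, the collapse is permanent (Theorem 2).
- **A phase transition in the data.** Arbitrary facts lie at the boundary between two regimes. A weak helpful cue makes the shift smaller and shorter. A weak misleading cue of strength $|\chi|\gg n^{-1/4}$ adds a delay of order $\chi^2n^{3/2}$ (Theorem 3).
- **A deadline for the rank-one repair.** Deleting the top singular direction of the update removes the shift, to leading order, when the shift is at its peak. It stops doing so long before the collapse ends (Theorem 4).

The appendix contains complete proofs.

## 2 A minimal model with many new facts

**Model.** Fact $i$ has an answer $y_i\in\{1,\dots,V\}$ and a key
$$k_i=\sqrt\alpha\,\mu+\sqrt{1-\alpha}\,e_i .$$
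Here $\alpha\in(0,1)$, $\mu$ is a shared unit vector, and $e_i\in\mu^\perp\cong\mathbb R^D$. The network outputs
$$p_i=\operatorname{softmax}\big(U\,N(h_i)\big),\qquad h_i=Wk_i\in\mathbb R^d,\qquad N(h)=\frac{h}{\sqrt{|h|^2+\nu^2}} .$$
The constant $\nu>0$ is the usual stabilizer of RMS normalization. The readout $U\in\mathbb R^{V\times d}$ absorbs the factor $\sqrt d$. It has rank $V$ and smallest singular value $\beta$.

We split each hidden state into a shared and an individual part:
$$h_i=m+Ze_i,\qquad m=\sqrt\alpha\,W\mu,\qquad Z=\sqrt{1-\alpha}\,W|_{\mu^\perp}.$$
The common shift is $m(t)-m(0)$, and we track it through $s=|m|$.

**Old facts.** The pretrained model has $m(0)=m_0$ and $Z(0)=Z_0$, where $Z_0Z_0^\top=D\Sigma$ and $\Sigma$ is positive definite. The old keys, indexed by $a$, are any family with
$$\operatorname{avg}_a e_ae_a^\top\preceq(\Lambda/D)\,I .$$
The matrix $Z_0$ may depend on them in any way.

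A fact is *recalled* if its answer has the strictly largest logit. The *margin* of an old fact is the distance from $h_a(0)$ to the set of hidden states at which it is not recalled. We measure fact-specific damage by
$$\operatorname{drift}(t)=\big(\operatorname{avg}_a|(Z(t)-Z_0)e_a|^2\big)^{1/2}.$$

**New facts.** The $n$ new facts, indexed by $b$, have $e_b\sim\mathcal N(0,I/D)$ and $y_b\sim q$. These variables are independent of each other and of pretraining. The distribution $q$ has at least two positive entries and at least one zero entry.

We train $W$ by gradient flow on the mean cross-entropy $L$ of the new facts and keep $U$ fixed. The unit of time is chosen so that $\dot W=-\alpha^{-1}\nabla_WL$.

**Standing assumptions.** We let $n,D\to\infty$ with *load* $n/D\to\rho\in(0,\infty)$, keeping $U,\Sigma,m_0,q,\alpha,\Lambda,\nu$ fixed. The triple $(U,\Sigma,m_0)$ lies outside a set of Lebesgue measure zero, and $\nu\le\nu_0(U,\Sigma,m_0,q)\le1$. Lemma 2 supplies the null set and $\nu_0$.

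"With high probability" means with probability tending to one. Constants $K$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$ or $t$.

## 3 The collapse follows a universal curve

Let $f_y(x)=-\log\operatorname{softmax}(Ux)_y$ and $F=\sum_yq_yf_y$. The function $F$ has a unique minimizer $u$ on the unit ball. It satisfies $|u|=1$ and $\nabla F(u)=-\lambda u$ with $\lambda>0$ (Lemma 1). This is the best normalized state for a model that ignores the key. Put
$$P=I-uu^\top,\qquad g_y=-P\nabla f_y(u),\qquad \Gamma=\sum_yq_y\,g_yg_y^\top .$$
Two positive numbers summarize the model and the data:
$$A=\operatorname{tr}\big[P(\nabla^2F(u)+\lambda I)P\,\Sigma\big]+\lambda\nu^2,\qquad B=\operatorname{tr}\Gamma .$$
They define the scales
$$\theta=\frac{(1-\alpha)B}{\alpha n},\qquad T_n=\frac A\theta,\qquad s_n=\Big(\frac{A^2}{\theta}\Big)^{1/4},\qquad t_{\rm rec}=\frac14\,T_n\log n .$$
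Thus $T_n\asymp n$ and $s_n\asymp n^{1/4}$.

**The shift trades noise against signal.** Let $c=\frac1n\sum_bg_{y_b}\cdot Ze_b$, which measures how well the individual parts of the new states point to their answers. When $m$ is a large multiple of $u$, the leading terms of the loss are
$$F(u)+\frac{A}{2s^2}-\frac cs .$$
A larger shift suppresses the noise term $A/2s^2$, but it also weakens the signal term $c/s$. This suggests the closed system
$$\dot s=\frac{A}{s^3}-\frac{c}{s^2},\qquad \dot c=\frac\theta s .$$
In the variables $S=s/s_n$, $C=cs_n/A$ and $\tau=t/T_n$, it becomes
$$\frac13\frac{d(S^3)}{dC}=1-CS,\qquad S(0)=0,\qquad \tau=\int_0^CS\,dC . \tag{1}$$
Equation (1) has a unique solution, which we also regard as a pair of functions $S(\tau),C(\tau)$ on $[0,\infty)$. The function $S$ rises to a single peak, where $CS=1$, and then decreases.

**Theorem 1 (collapse).** *Under the standing assumptions, the following hold at every load $\rho$.*

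1. *$s(\tau T_n)/s_n\to S(\tau)$ in probability, uniformly on bounded intervals of $\tau$.*
2. *There is $K$ such that, with high probability, for all $K\le t\le t_{\rm rec}-Kn$,*
$$s(t)\asymp\min(t,n)^{1/4}e^{-t/T_n},\qquad \operatorname{avg}_a|N(h_a)-u|^2\le\frac K{s(t)^2},\qquad \operatorname{drift}(t)\le Kn^{-1/4}e^{t/T_n}.$$

Suppose that no old answer is a largest coordinate of $Uu$. Then recall of the old facts is $O(1/s^2)$. At all times with $t\to\infty$ and $(t_{\rm rec}-t)/n\to\infty$, both recall and drift tend to zero. In this range, access to the old facts is lost, yet subtracting one vector restores their hidden states up to a vanishing mean square error.

**The logarithm comes from the descent.** The shift peaks at a time of order $n$, when the signal $c$ is only of order $n^{-1/4}$. From then on, $s\asymp1/c$. A larger signal permits a smaller shift, and a smaller shift speeds up the growth of the signal. The signal therefore grows like $e^{t/T_n}$ and needs time $\frac14T_n\log n$ to reach order one.

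## 4 The load decides whether the old facts return

A shift of order one can still hide every old fact, so Theorem 1 alone does not give recovery. We also need an explicit bound on the shift that remains. Let $u_y$ be the minimizer of $f_y$ on the unit ball, and set
$$\vartheta=\Big\|\sum_yq_y\,u_yu_y^\top\Big\|_{\rm op}^{1/2}+\sqrt{\frac{2\log V}{\beta}},\qquad s_*=\vartheta\sqrt{\frac{\operatorname{tr}\Sigma}{1-\vartheta^2}} .$$
The number $\vartheta$ is small when the new answers are spread over many nearly orthogonal directions and the readout has a large gain.

**Theorem 2 (recovery and its failure).** *Make the standing assumptions and fix $\gamma\in(0,1)$.*

*(a) Suppose that $\vartheta<1$, and fix $R>0$. If $\rho$ and $\nu$ are small enough, there is $K$ such that, with high probability, the following hold on a subset of $[t_{\rm rec}-Kn,\ t_{\rm rec}+Kn]$ of measure at least $Rn$:*

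- *$s\le s_*+\gamma$ and $\operatorname{drift}\le\gamma$;*
- *apart from a fraction $\gamma$ of the old facts, every old fact with margin above $|m_0|+s_*+2\gamma$ is recalled;*
- *at least a fraction $1-2\log V/\beta-\gamma$ of the new facts is recalled.*

*(b) If $\rho$ is large enough, there is a constant $t_0$ such that, with high probability, $\operatorname{avg}_a|N(h_a)-u|^2\le\gamma$ for every $t\ge t_0$.*

**Recall can fall from one to zero and return almost to one.** Let $U$ have orthogonal rows of norm $\beta$. Take $q$ uniform on one half of the vocabulary. Take $D/4$ old facts with Gaussian keys and answers spread evenly over the other half, so that $\Lambda=10$ is admissible.

Since $\lambda Uu=\beta^2(q-\operatorname{softmax}(Uu))$, no old answer is a largest coordinate of $Uu$. The vectors $u_y$ form a regular simplex, so
$$\vartheta\le\sqrt{2/(V-1)}+\sqrt{2\log V/\beta}.$$

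Store the old facts by $Z_0e_a=u_{y_a}$, which gives them margin at least $1/\sqrt2-|m_0|$. The minimum-norm solution has $Z_0Z_0^\top/D\preceq(1+o(1))\Sigma_{\rm old}$, where $\Sigma_{\rm old}=\operatorname{avg}_au_{y_a}u_{y_a}^\top$ has trace one. Adding a matrix that vanishes on the old keys gives any $\Sigma\succ\Sigma_{\rm old}$, including an open set with $\operatorname{tr}\Sigma<2$.

For small $m_0$ and large $V$ and $\beta/\log V$, every margin exceeds $|m_0|+s_*$. These strict inequalities survive small perturbations, so they hold for a set of $(U,\Sigma,m_0)$ of positive measure. For almost all such models, and small $\gamma$, $\rho$ and $\nu$, recall starts at $1$ and falls to $o(1)$. It returns to at least $1-\gamma$ at time $t_{\rm rec}+O(n)$.

## 5 Arbitrary facts sit at a phase transition

In a language model, Palit et al. (2026) found different trajectories depending on whether subjects hint at their answers. We model a weak hint by replacing each new key with
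$$e_b=e_b^\circ+\chi\,Z_0^{+}\psi_{y_b},\qquad e_b^\circ\sim\mathcal N(0,I/D).$$
Here $Z_0^+$ is the pseudoinverse, $\chi=\chi_n\to0$, and the $\psi_y\in\mathbb R^d$ are any fixed vectors with $\sum_yq_y\,g_y\cdot\psi_y=1$. The pretrained model reads the cue as $\chi\psi_{y_b}$. The cue is helpful if $\chi>0$ and misleading if $\chi<0$.

Fix a sufficiently large constant level, and consider the first maximal time interval on which $s$ exceeds it. Let $t_{\rm end}$ be the end of this interval and $s_{\max}$ the maximum of $s$ on it.

**Theorem 3 (three regimes).** *Under the standing assumptions, with a cue $\chi\to0$, the following hold with high probability.*

| Regime | Height $s_{\max}$ | End $t_{\rm end}$ |
|---|---|---|
| $n^{1/4}\chi\to+\infty$ | $(1+o(1))\,A/\chi$ | $T_n\log(1/\chi)+O(n)$ |
| $n^{1/4}\chi$ bounded | $\asymp n^{1/4}$ | $t_{\rm rec}+O(n)$ |
| $n^{1/4}\chi\to-\infty$ | $(1+o(1))\,\lvert\chi\rvert/\sqrt\theta$ | $(\frac\pi2+o(1))\,\chi^2\theta^{-3/2}+T_n\log(1/\lvert\chi\rvert)$ |

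The two signs have very different effects. A helpful cue $\chi=n^{-1/8}$ halves the duration of the shift. A misleading cue of the same size extends it to order $n^{5/4}$. In the misleading regime, $(c,\sqrt\theta\,s)$ traces a half circle of radius $|\chi|$. The network mutes its wrong beliefs with a large shift, and that shift slows their correction.

Palit et al. (2026) suggest that informative subjects keep the shift from being withdrawn. For weak cues of the kind above, the shift returns to order one in every regime, and a helpful cue reduces its overshoot. Theorem 3 does not cover cues of constant strength.

## 6 Removing one direction of the update has a deadline

Palit et al. (2026) repair a collapsed model by subtracting the top singular component of $W(t)-W(0)$ from $W(t)$. In their minimal model this works at the bottom of the collapse and fails later. Let $\tilde m$ be the shared state after this edit.

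**Theorem 4 (deadline).** *There is a unique $\tau_{\rm edit}>0$ at which $C/S=\sqrt{B/\|\Gamma\|_{\rm op}}$, and it comes after the peak of $S$. Make the standing assumptions, with no cue, and apply the edit at $t=\tau T_n$ for a fixed $\tau>0$. Then, in probability,*
$$\frac{|\tilde m-m_0|}{s}\to0\quad\text{if }\tau<\tau_{\rm edit},\qquad\qquad \frac{|\tilde m-m|}{s}\to0\quad\text{if }\tau>\tau_{\rm edit}.$$

The shared and fact-specific parts of the update both have norm of order $n^{1/4}$ at these times. At the deadline, the fact-specific part becomes the larger one. This happens after only a fraction $O(1/\log n)$ of the collapse. A failed rank-one repair therefore does not show that the old facts have been erased.

## 7 Discussion

The model, the split into shift and drift, the role of normalization and the rank-one edit are due to Palit et al. (2026). Their individual margin corresponds to our $c-A/s$, up to a positive factor. We close their equation, control its error through the whole collapse, and continue the analysis into the regime where the old facts can be read again. To our knowledge, this is the first proof of collapse and recovery in this model, and the scaling laws are new.

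Transient loss of performance has been documented by De Lange et al. (2023) and Zheng et al. (2025). Luo et al. (2026) separate fast suppression from slow drift and analyze the first finetuning step of a linear model. Evron et al. (2022) bound forgetting in linear regression, and Kaplan et al. (2026) study interference between overlapping keys. Zhao et al. (2026) use a fixed classifier and normalized features to study a different transient, that of semantic geometry. Plateaus whose length grows with the number of facts were observed by Zucchet et al. (2025) and Sahasrabudhe (2026). Our results give such a plateau an explicit length in one model.

Several ideas in the proofs have precedents. Stolfo et al. (2024) showed that language models use the norm before the final normalization to regulate confidence. Yaras et al. (2022) proved strict saddle properties for normalized features. The conservation of weight norms under scale invariance is standard (see Arora et al., 2019).

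**Limitations.** Palit et al. (2026) train both layers in their main simulations, although they report recovery with a frozen readout too. Our theorems need the readout fixed, and they keep the hidden width fixed while the key dimension grows. They do not cover Transformers or finite step sizes. The constants may be large, and we have not tested the laws at moderate $n$. Theorem 2 leaves intermediate loads open. It gives recovery for a total time $Rn$ and says nothing about much later erosion.

# Appendix

Appendix A fixes notation. Appendix B treats times of order one, and Appendix C reduces the later dynamics to two variables. Appendix D proves Theorems 1, 3 and 4. Appendix E proves Theorem 2.

## A Notation and preliminaries

### A.1 Gradients of the finetuning loss

We allow the cue of Section 5 throughout, and Theorems 1, 2 and 4 take $\chi=0$. Write $\langle\cdot\rangle$ for the average over the new facts. For a family of vectors $\xi=(\xi_b)$, write $\|\xi\|=\langle|\xi|^2\rangle^{1/2}$. Set
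$$\xi_b=Ze_b,\qquad \xi_b^\circ=Z_0e_b^\circ,\qquad \Delta_b=\xi_b-\xi_b^\circ,\qquad g_b=g_{y_b},$$
$$\omega=m/s,\qquad v=|\omega-u|,\qquad \zeta=|\chi|+n^{-1/4},\qquad \epsilon=\frac{1-\alpha}{\alpha n}.$$
Then $c=\langle g\cdot\xi\rangle$ and $\theta=\epsilon B\le K\zeta^4$.

Let $\delta_b$ be the gradient of the loss of fact $b$ with respect to $h_b$, and let $G_{bb'}=e_b\cdot e_{b'}$. The flow is
$$\dot m=-\langle\delta\rangle,\qquad \dot Z=-\epsilon\sum_b\delta_be_b^\top,\qquad \dot\xi=-\epsilon G\delta,\qquad -\dot L=|\langle\delta\rangle|^2+\epsilon\langle\delta\cdot G\delta\rangle . \tag{2}$$
Since $\nu>0$, each $\delta_b$ is a bounded Lipschitz function of $h_b$, so the flow exists for all time. The assumption on the old keys gives, for every matrix $X$,
$$\operatorname{avg}_a|Xe_a|^2\le\Lambda\|X\|_F^2/D . \tag{3}$$

We treat $\nu$ as an extra coordinate. On $\mathbb R^{d+1}\setminus\{0\}$, define $\phi_y(h,\nu)=f_y(h/|(h,\nu)|)$ and $\phi=\sum_yq_y\phi_y$. These functions are smooth, homogeneous of degree zero and even in the last coordinate. Identifying $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, we have
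$$\nabla\phi_y(u)=-g_y,\qquad \nabla\phi(u)=0,\qquad \nabla^2\phi(u)=\operatorname{diag}\big(P(\nabla^2F(u)+\lambda I)P,\ \lambda\big). \tag{4}$$
In particular, $(\omega-u)\cdot\nabla\phi(\omega)\ge\lambda v^2/2$ for small $v$. We also use the elementary inequality
$$\big|\,x/|x|-x'/|x'|\,\big|\le2|x-x'|/|x| . \tag{5}$$

### A.2 Standard results

Besides Sard's theorem and its corollary on parametric transversality, we use four published results.

- **(R1)** With high probability, the singular values of an $n\times D$ matrix with independent $\mathcal N(0,1/D)$ entries are at most $1+\sqrt\rho+o(1)$. If $\rho<1$, they are at least $1-\sqrt\rho-o(1)$ (Davidson & Szarek, 2001).
- **(R2)** A gradient trajectory of a real analytic function that has a limit point converges to it (Łojasiewicz, 1984).
- **(R3)** For a smooth flow, the points that converge to an equilibrium with an eigenvalue of positive real part form a null set. This is the usual consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7; Lee et al., 2019).
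- **(R4)** Intersections of a fixed number of half-spaces in $\mathbb R^D$ have VC dimension $O(D)$ (Blumer et al., 1989). Over a class of that dimension, with high probability, empirical frequencies are uniformly within $K\sqrt{\log\rho/\rho}$ of probabilities for $\rho\ge2$, where $K$ does not depend on $\rho$ (Vapnik & Chervonenkis, 1971).

### A.3 The sample

We work on the following event, which has high probability.

- **(S1)** The key matrix satisfies the bounds of (R1).
- **(S2)** For each $y$, the averages of $\mathbf 1_{y_b=y}$, $\mathbf 1_{y_b=y}\xi_b^\circ$ and $\mathbf 1_{y_b=y}\xi_b^\circ\xi_b^{\circ\top}$ are within $n^{-1/3}$ of $q_y$, $0$ and $q_y\Sigma$. Also $\langle|\xi^\circ|^4\rangle\le K$.
- **(S3)** The matrix $H=\sum_bg_be_b^\top$ satisfies $HH^\top/n=\Gamma+O(\zeta)$. Taking traces gives $\langle g\cdot Gg\rangle=B+O(\zeta)$.

Property (S2) is Chebyshev's inequality, since the $\xi_b^\circ$ are independent $\mathcal N(0,\Sigma)$ vectors. For $\chi=0$, so is (S3), because given the answers the $D$ columns of $H$ are independent with law $\mathcal N(0,\frac nD\langle gg^\top\rangle)$. Finally, $\|Z_0^+\|_{\rm op}=O(D^{-1/2})$, so the cue changes the key matrix by $O(|\chi|)$ in operator norm. This gives (S1) and (S3) in general.

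### A.4 The loss on the sphere

**Lemma 1.** *Let $f$ be $F$ or one of the $f_y$.*

1. *The gradient of $f$ never vanishes. On the closed unit ball, $f$ has a unique minimizer $x_*$. It is a unit vector, $\nabla f(x_*)=-\lambda_*x_*$ with $\lambda_*>0$, and $f(x)-f(x_*)\ge\frac{\lambda_*}2|x-x_*|^2$ on the ball.*
2. *At every other critical point of $f$ on the sphere, the Hessian has a negative eigenvalue. If $f=f_y$, then $f_y>\beta/2$ there.*
3. *For almost every $U$, the function $F$ has finitely many critical points on the sphere.*
4. *$A>0$ and $B>0$.*

*Proof.* (1) We have $\nabla f=U^\top(p-\pi)$, where $p=\operatorname{softmax}(Ux)$ and $\pi$ is $q$ or the one-hot vector $\mathbf 1_y$. The vector $\pi$ has a zero entry and $p$ has none, so $\nabla f\ne0$. A minimizer therefore lies on the sphere and has a positive Lagrange multiplier. At any unit vector $x_*$ with $\nabla f(x_*)=-\lambda_*x_*$ and $\lambda_*>0$, convexity gives
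$$f(x)-f(x_*)\ge\lambda_*(1-x_*\cdot x)\ge\tfrac{\lambda_*}2|x-x_*|^2\qquad(|x|\le1).$$
Hence there is only one such point.

(2) Every other critical point has $\nabla f(x)=\lambda'x$ with $\lambda'>0$. Choose $w$ with $Uw=(1,\dots,1)$. The function $f$ is constant along $w$. So $w\perp x$, and the spherical Hessian $\nabla^2f-\lambda'I$ is negative on $w$.

For $f=f_y$ and $z=Ux$, we have $\lambda'=p\cdot z-z_y>0$. Thus $z_y$ is not the largest logit and $p_y\le1/2$. It follows that
$$f_y(x)>p\cdot z-z_y=\lambda'=|U^\top(p-\mathbf 1_y)|\ge\beta/2 .$$

(3) For $w\perp x$, varying $U$ in the direction $(p-q)w^\top$ leaves $Ux$ fixed. It changes the spherical gradient of $F$ at rate $|p-q|^2w$, and these changes span the tangent space. By parametric transversality, for almost every $U$ all critical points are nondegenerate, and so finite in number.

(4) We have $A\ge\lambda\operatorname{tr}(P\Sigma)>0$. Suppose that $B=0$, and take distinct $y,y'$ in the support of $q$. At $x=u$, both $U^\top(p-\mathbf 1_y)$ and $U^\top(p-\mathbf 1_{y'})$ are multiples of $u$. Hence $p-\mathbf 1_y$ and $p-\mathbf 1_{y'}$ are parallel. They share a nonzero entry outside the support of $q$, so they are equal, a contradiction. ∎

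## B The start of the collapse

On bounded time intervals the individual parts hardly move. The shared state then follows the gradient flow of
$$\Phi_\nu(m)=\mathbb E\,\phi(m+\xi,\nu),\qquad \xi\sim\mathcal N(0,\Sigma).$$

**Lemma 2.** *For almost every $(U,\Sigma,m_0)$ there is $\nu_0>0$ such that, for $\nu\le\nu_0$, the solution of $\dot m=-\nabla\Phi_\nu(m)$ from $m_0$ satisfies $s\to\infty$ and $sv\to0$.*

*Proof.* **A trapping region.** Put $z=1/s$ and $\Psi(z,\omega)=\mathbb E\,\phi(\omega+z\xi,z\nu)$, which equals $\Phi_\nu(m)$. This function is even in $z$. It is smooth across $z=0$, with derivative bounds uniform in $\nu\in[0,1]$.

To check smoothness, split $\phi$ by a smooth cutoff in $h$. The part supported in $|h|\ge1/4$ has bounded derivatives of every order. On the part supported in $|h|\le1/2$, the $k$-th derivative of $\phi(h,z\nu)$ in $z$ is $O(|z|^{-k})$. There, the density of $\omega+z\xi$ and all its derivatives vanish faster than any power of $z$.

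Dividing the vector field by $z^2$ turns the flow into
$$z'=-z^2\partial_z\Psi,\qquad \omega'=-\nabla_\omega\Psi . \tag{6}$$
By (4), $\partial_z^2\Psi(0,u)=A\ge\lambda\operatorname{tr}(P\Sigma)$. Near $(0,u)$, for $z>0$, we therefore have
$$-Kz^3\le z'\le-z^3/K,\qquad v'\le-\tfrac\lambda2v+Kz^2,\qquad (v/z)'\le-\tfrac\lambda4(v/z)+Kz .$$
So some open box $\mathcal B=\{0<z<z_0,\ v<v_0\}$, independent of $\nu$, is forward invariant. Inside it, $z\to0$ and $v/z\to0$.

As $\nu\to0$, $\nabla\Phi_\nu\to\nabla\Phi_0$ locally uniformly, by differentiating the Gaussian density and using dominated convergence. It suffices to show that the trajectory for $\nu=0$ enters $\mathcal B$.

**Finite critical points are unstable.** The function $\Phi=\Phi_0$ is a Gaussian convolution of a bounded function, so it is real analytic in $m$. It is nonconstant, since it tends to $F(\omega)$ along the ray through $\omega$. It is unchanged under $(m,\Sigma)\mapsto(km,k^2\Sigma)$ for $k>0$. Together with the heat equation $\partial_\Sigma\Phi=\frac12\nabla^2\Phi$, this gives
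$$m\cdot\nabla\Phi+\operatorname{tr}(\Sigma\nabla^2\Phi)=0 .$$
At a critical point, the Hessian thus has a negative eigenvalue or is zero.

Suppose that it is zero, and let $k\ge3$ be the lowest positive order of a nonzero derivative there. Choose a partial derivative $\Xi$ of $\Phi$ in $m$, of order $k-2$, with $\nabla^2\Xi\neq0$ at that point. Then
$$\Xi=0,\qquad \nabla_m\Xi=0,\qquad \partial_\Sigma\Xi=\tfrac12\nabla^2\Xi\ne0 .$$
So $(m,\Sigma)$ is a critical point of the projection to $\Sigma$ from the smooth hypersurface $\{\Xi=0,\ \partial_\Sigma\Xi\ne0\}$. There are countably many choices of $\Xi$. By Sard's theorem, for almost every $\Sigma$ no critical point has zero Hessian.

**Almost every trajectory reaches the box.** Add the sphere $\{z=0\}$ to $\mathbb R^d$. By (6), the field $-(1+s^2)\nabla\Phi$ extends smoothly to and across this sphere, where it is the negative spherical gradient of $F$. The continuous extension of $\Phi$ decreases strictly along nonconstant orbits. Hence each limit set is connected and consists of equilibria.

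If the limit set contains a finite point, the trajectory converges by (R2). Otherwise it converges by Lemma 1(3). Every equilibrium other than $(z,\omega)=(0,u)$ has a positive eigenvalue, by the previous step and Lemma 1(2). By (R3), almost every trajectory converges to $(0,u)$, and so enters $\mathcal B$. Fubini's theorem completes the proof. ∎

**Passing to finite $n$.** Fix $t_0$. On $[0,t_0]$, equation (2) gives $\|\xi(t)-\xi(0)\|=O(1/n)$. The field $m\mapsto\langle\nabla_h\phi_{y_b}(m+\xi_b^\circ,\nu)\rangle$ is uniformly Lipschitz. By the law of large numbers it converges locally uniformly in probability to $\nabla\Phi_\nu$. Grönwall's inequality shows that $m(t)$ converges in probability, uniformly on $[0,t_0]$, to the trajectory of Lemma 2.

Given $c_1>0$, we can therefore choose a constant $t_0$ such that, with high probability, $s=O(1)$ on $[0,t_0]$ and at time $t_0$
$$s\ge A/c_1,\qquad sv\le1,\qquad \|\Delta\|\le K\zeta,\qquad c=\chi+O(n^{-1/3}). \tag{7}$$
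For large $n$, the constants in (7) do not depend on $c_1$, and $|c(t_0)|\le\zeta$.

## C Reduction to two variables

Put $\eta=1/s+|c|+\zeta$. From now on, a prime denotes $d/dc$.

**Lemma 3.** *Let $c_1>0$ be small enough, and take $t_0$ as in (7). With high probability, $c$ increases strictly from time $t_0$ until it reaches $c_1$ at a finite time $t_1$. On $[t_0,t_1]$,*
$$s\ge\frac A{2c_1},\qquad v\le K\Big(\frac1s+n^{-1/3}\Big),\qquad \|\Delta\|\le K(|c|+\zeta),\qquad \|s\delta+g\|\le K\eta, \tag{8}$$
$$\theta s^2s'=A-cs+O(s\eta^2),\qquad \theta t'=s\,(1+O(\eta)). \tag{9}$$
*The constants do not depend on $c_1$.*

*Proof.* **Expanding the errors.** Let $\hat\eta=\eta+\|\Delta\|$, and suppose that $\hat\eta\le1$. Write $\bar\xi_b=(\xi_b,\nu)$ and $\phi_b=\phi_{y_b}$. By homogeneity, $s\delta_b$ consists of the first $d$ coordinates of $\nabla\phi_b(\omega+\bar\xi_b/s)$. By Euler's identity,
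$$-s\,m\cdot\delta_b=\bar\xi_b\cdot\nabla\phi_b(\omega+\bar\xi_b/s).$$
We claim that, for every $b$,
$$|s\delta_b-\nabla\phi_b(\omega)|\le K\min\Big\{|\bar\xi_b|,\ \frac{1+|\bar\xi_b|^2}s\Big\}, \tag{10}$$
$$\Big|-s\,m\cdot\delta_b-\xi_b\cdot\nabla\phi_b(\omega)-\frac{\bar\xi_b^\top\nabla^2\phi_b(\omega)\bar\xi_b}s\Big|\le K\min\Big\{|\bar\xi_b|^2,\ \frac{1+|\bar\xi_b|^4}{s^2}\Big\}. \tag{11}$$
If $|\bar\xi_b|\le s/2$, Taylor's theorem bounds the left sides by $K|\bar\xi_b|/s$ and $K|\bar\xi_b|^3/s^2$. If $|\bar\xi_b|>s/2$, then $|\delta_b|\le K$ bounds them by $Ks$ and $K|\bar\xi_b|^2$. Since $s\ge1$, the claim follows in both cases.

Use the first entry of each minimum when $|\Delta_b|\ge1+|\xi_b^\circ|$, and the second otherwise. By (S2), the error in (10) has root mean square $O(\|\Delta\|+1/s)$, and the error in (11) has mean $O(\|\Delta\|^2+1/s^2)$. Using the second entry for all $b$ shows that the error in (10) also has mean $O(1/s)$.

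By (4) and (S2),
$$\langle\xi_b\cdot\nabla\phi_b(\omega)\rangle=-c+O\big(v(\|\Delta\|+n^{-1/3})\big),\qquad \langle\bar\xi_b^\top\nabla^2\phi_b(\omega)\bar\xi_b\rangle=A+O(v+\|\Delta\|+n^{-1/3}).$$
Since $s^2\dot s=\langle-s\,m\cdot\delta\rangle$, we obtain
$$\langle s\delta\rangle=\nabla\phi(\omega)+O\big(\tfrac1s+n^{-1/3}\big),\qquad \|s\delta+g\|=O(v+\hat\eta),\qquad s^2\dot s=\tfrac As-c+O\big((v+\hat\eta)\hat\eta\big). \tag{12}$$

**The direction stays near $u$.** We have $s^2\dot\omega=-(I-\omega\omega^\top)\langle s\delta\rangle$. For small $v>0$, (12) gives
$$s^2\dot v\le-\tfrac\lambda2v+K_1\big(\tfrac1s+n^{-1/3}\big)$$
for some $K_1>0$. Let $M=1+4K_1/\lambda$. The inequality $v\le M(1/s+n^{-1/3})$ holds at $t_0$. At equality we have $s^2\dot v\le-K_1/s$, whereas $s^2\frac d{dt}(M/s)=-M\dot s=O(1/s^2)$. So the inequality is preserved as long as $\hat\eta\le\eta_0$, for a small constant $\eta_0$.

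**Closing the estimates.** While $\hat\eta\le\eta_0$, we now have $v=O(\hat\eta)$. After decreasing $\eta_0$ if needed, (2), (12) and (S3) give
$$\dot c=-\epsilon\langle g\cdot G\delta\rangle=\frac\theta s(1+O(\hat\eta))>0,\qquad \|\dot\Delta\|\le\frac{K\epsilon}s\le K\dot c .$$
Integrating from (7) yields $\|\Delta\|\le K(|c|+\zeta)$. Hence $\hat\eta\le K\eta$, and (9) follows by dividing the last estimate in (12) by $\dot c$.

If $c\le c_1$ and $s=A/(2c_1)$, then $s^2\dot s\ge c_1-Kc_1^2>0$. So $s$ stays above this level, and $\hat\eta\le Kc_1<\eta_0$ for small $c_1$. By continuity, all the estimates hold until $c=c_1$. Finally, (9) gives $\theta ss'\le K$. For each $n$, both $s$ and $t'$ are thus bounded, and $t_1$ is finite. ∎

## D The rise and fall of the shift

### D.1 The descent

The error in (9) is at most $K/s+Ks(|c|+\zeta)^2$. Fix $c_1$ small, and allow constants to depend on it from here on. Then
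$$\theta s^2s'=A-cs+O(1/s)+o(\zeta s)\qquad\text{for }c\le5\zeta, \tag{13}$$
where the term $O(1/s)$ is at most $A/4$ in absolute value. Also,
$$A/2-2cs\le\theta s^2s'\le2A-cs/2\qquad\text{for }\zeta\le c\le c_1. \tag{14}$$
From (13),
$$\theta s^2s'\ge A/4\qquad\text{whenever }c\le5\zeta\text{ and }s\le A/(20\zeta). \tag{15}$$
Since $c(t_0)\le\zeta$ and $\theta\le K\zeta^4$, it follows that $s\ge1/(K\zeta)$ for $c\in[2\zeta,5\zeta]$.

**Lemma 4.** *Suppose that $s(c_2)=O(1/\zeta)$ at some $c_2\in[2\zeta,5\zeta]$. Then, uniformly for $c\in[c_2,c_1]$,*
$$s\asymp1/c,\qquad t(c)-t(c_2)=T_n\big(\log(c/\zeta)+O(1)\big).$$

*Proof.* Let $w=cs$, so that $w(c_2)\asymp1$. By (14), $w$ increases whenever $w\le A/4$, so $w$ is bounded below. Also $s$ decreases whenever $w>4A$, so $s\le K/\zeta$ throughout.

When $w\ge8A$, (14) gives $w'\le s-c^2/(4\theta s)$. This is negative once $c^2>4\theta s^2$, which holds for $c\ge K\zeta$. For $c\le K\zeta$, the bound on $s$ already gives $w=O(1)$. Hence $w\asymp1$.

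Now $\eta=O(c)$, and (9) becomes
$$\theta t'=s+O(1)=\frac Ac-\frac{\theta\,(s^3)'}{3c}+O(1).$$
Integration by parts gives
$$\theta\int_{c_2}^c\frac{(s^3)'}c\,dc=\theta\Big[\frac{s^3}c\Big]_{c_2}^c+\theta\int_{c_2}^c\frac{s^3}{c^2}\,dc=O(\theta/\zeta^4)=O(1).$$
Integrating the formula for $\theta t'$ completes the proof. ∎

### D.2 Proof of Theorem 3

In each regime we find a point $c_2$ to which Lemma 4 applies. Take the level defining $t_{\rm end}$ above the constant bounds on $s(t_1)$ and on $s$ over $[0,t_0]$. By (15) and Lemma 4, $s$ passes this level before $c_2$ and first returns to it when $c\asymp1$. Therefore
$$t_{\rm end}=t(c_2)+T_n\log(1/\zeta)+O(n). \tag{16}$$

**Bounded $n^{1/4}\chi$.** Here $\theta\asymp\zeta^4$. For $c\le5\zeta$, (13) gives
$$(\zeta s)^2\,\frac{d(\zeta s)}{d(c/\zeta)}\le K(1+\zeta s).$$
So $\zeta s$ is bounded on this range, and we take $c_2=5\zeta$. By (9), $t(c_2)=O(n)$. Lemma 4 gives $s_{\max}\asymp n^{1/4}$, and (16) gives $t_{\rm end}$.

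**Helpful cue.** Here $\zeta$ and $c(t_0)$ are both $(1+o(1))\chi$. Fix $\gamma\in(0,1/2)$. At the level $s=(1+\gamma)A/\chi$ we have $s'<0$, by (13) if $c\le5\zeta$ and by (14) otherwise. So $s$ never exceeds this level.

While $s\le(1-\gamma)A/\chi$ and $c\le(1+\gamma)\chi$, (13) and (15) give $\theta s^2s'\ge\gamma^2A/2$. Thus $s$ reaches $(1-\gamma)A/\chi$ after $c$ has advanced by $O(\theta/\chi^3)=o(\chi)$. As $\gamma$ is arbitrary, $s_{\max}=(1+o(1))A/\chi$. With $c_2=5\zeta$, we again have $t(c_2)=O(n)$.

**Misleading cue.** Put $Y=\theta s^2/\chi^2$ and $\hat c=c/|\chi|$. At $t_0$ we have $Y=o(1)$ and $\hat c=-1+o(1)$. For $c\le5\zeta$, (13) becomes
$$\frac12\frac{dY}{d\hat c}=-\hat c+E+o(1),\qquad 0\le E\le\frac{2A}{|\chi|s}=\frac{2A\sqrt\theta}{\chi^2\sqrt Y}=\frac{o(1)}{\sqrt Y}.$$
Dropping $E$ gives $Y\ge1-\hat c^2-o(1)$. For an upper bound, fix $\gamma>0$ and, wherever $Y>\gamma$, integrate from the last point at which $Y=\gamma$. On that interval $E=o(1)$, so $Y\le\gamma+(1-\hat c^2)_++o(1)$. Hence $Y\to(1-\hat c^2)_+$ uniformly.

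Some $c_2\in[2\zeta,5\zeta]$ has $c_2s(c_2)\le8A$. Otherwise (14) would give $\theta ss'\le-c/4$ on the whole interval. Then $Y$ would fall by a positive constant there, although it tends to zero uniformly there. So Lemma 4 applies.

After $c_2$ we have $s=O(1/|\chi|)=o(|\chi|/\sqrt\theta)$, and so $s_{\max}=(1+o(1))|\chi|/\sqrt\theta$. Before $c_2$, (9) reads $\theta t'=s+O(1+\zeta s)$. Therefore
$$t(c_2)=\frac{\chi^2}{\theta^{3/2}}\Big(\int_{-1}^1\sqrt{1-\hat c^2}\,d\hat c+o(1)\Big)=\Big(\frac\pi2+o(1)\Big)\frac{\chi^2}{\theta^{3/2}} .$$
This is much larger than $n$, so it absorbs the error in (16). ∎

### D.3 The limiting curve

In the variable $X=S^3$, equation (1) reads $dX/dC=3(1-CX^{1/3})$. The right side is continuous, and it is nonincreasing in $X$ for $C\ge0$. Hence there is a unique solution, and $0<X\le3C$ for $C>0$.

The function $S$ increases while $CS<1$, so $CS$ reaches $1$. Wherever $CS=1$, we have $d(CS)/dC=S>0$. So $CS$ crosses $1$ exactly once, at the unique peak of $S$. After the peak $S>1/C$, so $\tau$ ranges over all of $[0,\infty)$.

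Up to the peak, $S$ is increasing and $CS\le1$, so
$$S^3\ge3C-\tfrac32C^2S\ge\tfrac32C .$$
There we also have $CS^2\,dS/dC\le C<S^3$, so $C/S$ increases strictly from $0$. At the peak $S^4\ge3/2$, so $C/S=S^{-2}<1$. After the peak, $C/S$ increases to infinity. Since $B\ge\|\Gamma\|_{\rm op}$, this proves the first sentence of Theorem 4.

### D.4 Proof of Theorem 1

Take $\chi=0$, so that $\zeta=n^{-1/4}$, and let $c_2=5\zeta$. By Section D.2 and Lemma 4, $t(c_2)=O(n)$ and $t_1=t_{\rm rec}+O(n)$. Throughout $[t_0,t_1]$ we have $s=O(n^{1/4})$ and $s\eta=O(1)$.

**The shape.** Let $\hat S=s/s_n$ and $C=cs_n/A$. By (9),
$$\frac13\frac{d(\hat S^3)}{dC}=1-C\hat S+O(\eta),\qquad \frac{d(t/T_n)}{dC}=\hat S+O(1/s_n).$$
At $t_0$, the quantities $\hat S$, $C$ and $t/T_n$ are all $o(1)$. The error $\eta$ is bounded. By (15) and Lemma 4, it tends to zero at each fixed $C>0$. Thus $\int\eta\,dC\to0$ on bounded intervals.

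Any initial interval with $C<0$ has length $o(1)$ and changes $\hat S^3$ by $o(1)$. For $C\ge0$, monotonicity of the right side gives $\frac d{dC}|\hat S^3-S^3|\le K\eta$ almost everywhere. So $\hat S\to S$ and $t/T_n\to\tau$ uniformly on bounded intervals of $C$. Since $C\mapsto\tau$ is a homeomorphism of $[0,\infty)$, part 1 follows. The same argument gives $c(\tau T_n)\,s_n/A\to C(\tau)$.

**The size of the shift.** For $t\ge t(c_2)$, Lemma 4 gives $1/s\asymp c\asymp n^{-1/4}e^{t/T_n}$. For $t_0\le t\le t(c_2)$, (9) gives
$$\frac d{dt}s^4=4\theta s^2s'\,(1+O(\eta)).$$
This is at most $K$. By (15) it is at least $A/2$ while $s\le An^{1/4}/20$. Hence $s\asymp t^{1/4}$ for $K\le t\le t(c_2)$, and $t(c_2)\asymp n$. The two ranges together give the stated formula.

**The old facts.** By (2) and (S1), $\|Z(t_0)-Z_0\|_F=O(n^{-1/2})$. After $t_0$, (8) and (9) give, in Frobenius norm,
$$Z'=H/B+O(\sqrt n\,\eta). \tag{17}$$
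Thus $\|Z-Z_0\|_F\le K\sqrt n\,(|c|+\zeta)$, and (3) gives the bound on the drift.

It also follows that $\operatorname{avg}_a|Ze_a|^2\le K$. By (5), $|N(h_a)-u|\le v+2(|Ze_a|+\nu)/s$. Finally, $v\le K/s$ by (8), because $s=O(n^{1/4})$. ∎

### D.5 Proof of Theorem 4

Integrating (17) up to $t=\tau T_n$ gives $Z-Z_0=cH/B+o(n^{1/4})$. For $\Delta W=W(t)-W(0)$,
$$\alpha\,\Delta W\Delta W^\top=(m-m_0)(m-m_0)^\top+\frac\alpha{1-\alpha}(Z-Z_0)(Z-Z_0)^\top .$$
Using (S3), Section D.4 and $A^2=\theta s_n^4$, we get
$$\frac\alpha{s_n^2}\,\Delta W\Delta W^\top\to S(\tau)^2\,uu^\top+C(\tau)^2\,\frac\Gamma B .$$
Since $\Gamma u=0$, the vector $u$ is an eigenvector of the limit with eigenvalue $S^2$. The largest eigenvalue on $u^\perp$ is $C^2\|\Gamma\|_{\rm op}/B$.

Let $\ell$ be a top left singular vector of $\Delta W$. Then $|\ell\cdot u|\to1$ if $\tau<\tau_{\rm edit}$, and $\ell\cdot u\to0$ if $\tau>\tau_{\rm edit}$. The theorem follows from $\tilde m-m_0=(I-\ell\ell^\top)(m-m_0)$ and $(m-m_0)/s\to u$. ∎

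## E Recovery and its failure

### E.1 Proof of Theorem 2(a)

After $t_1$ the expansion in $1/s$ is no longer available. We use instead the decrease of the loss and an approximate conservation law.

Let $\sigma^2=\operatorname{tr}\Sigma$. Choose a small tolerance $\kappa\in(0,1/2)$, depending on $\gamma,U,q,\sigma$. Take $\rho$ small enough that $\|G-I\|_{\rm op}$ and $\|G^{-1}-I\|_{\rm op}$ are at most $\kappa$. Constants $K_0$ may depend on $\kappa$ and $R$, but not on $\nu$, $\rho$ or $c_1$. Once $\nu$ and $\rho$ are chosen, (8) lets us take $c_1$ small enough that $\|\xi(t_1)\|\le\sigma+\kappa$.

**The loss has left the plateau.** At time $t(c_2)$ we have $\langle|N(h)-u|\rangle\to0$, so $L=F(u)+o(1)$. On $[c_2,c_1]$, equations (2), (8), (9) and Lemma 4 give
$$-L'\ge\tfrac\epsilon2\|\delta\|^2\,t'\ge\frac1{Ks}\ge\frac cK .$$
Since $F(u)\le F(0)=\log V$, it follows that
$$L(t)\le F(u)-1/K<\log V\quad(t\ge t_1),\qquad \epsilon\int_{t_1}^\infty\|\delta\|^2dt\le2\log V. \tag{18}$$
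On the other hand, comparing $N(h_b)$ with $N(m)$ through (5) gives $L\ge F(u)-o(1)-K\|\xi\|/s$. Therefore
$$s\le K\|\xi\|\qquad(t\ge t_1). \tag{19}$$

**Settled times.** Let $r_b=\sqrt{|h_b|^2+\nu^2}$ and $x_b=h_b/r_b$. Then
$$r_b\,\delta_b=(I-x_bx_b^\top)\nabla f_{y_b}(x_b).$$
On the closed unit ball, the continuous map $x\mapsto(I-xx^\top)\nabla f_y(x)$ vanishes only at the critical points of $f_y$ on the sphere. By Lemma 1 and compactness, there is $\kappa_1>0$, independent of $\nu$, such that
$$r_b|\delta_b|\le\kappa_1\quad\Longrightarrow\quad |x_b-u_{y_b}|\le\kappa\ \ \text{or}\ \ f_{y_b}(x_b)\ge\beta/2 .$$
Call a time $t\ge t_1$ *settled* if $\langle r|\delta|\rangle\le\kappa\kappa_1$. By Markov's inequality and (18), at a settled time
$$|x_b-u_{y_b}|\le\kappa\quad\text{for all but a fraction }\kappa+2\log V/\beta\text{ of the new facts.} \tag{20}$$

Let $t_2\le\infty$ be the first time after $t_1$ at which either the settled times have total measure $Rn$, or $\|\xi\|=\sigma+1$. At an unsettled time before $t_2$ we have $\kappa\kappa_1\le\|r\|\,\|\delta\|$, and hence
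$$\frac1{1+s}\le K_0\|\delta\| . \tag{21}$$

**The individual parts do not grow.** Let $Q=\epsilon s^2+\langle\xi\cdot G^{-1}\xi\rangle$. By (2),
$$\dot Q=-2\epsilon\langle h\cdot\delta\rangle,\qquad h_b\cdot\delta_b=\frac{\nu^2}{r_b^2}\,x_b\cdot\nabla f_{y_b}(x_b).$$
So $|h_b\cdot\delta_b|\le K_0\nu^2/r_b^2$. Also $|h_b\cdot\delta_b|\le r_b|\delta_b|$. A geometric mean of these two bounds gives
$$|h_b\cdot\delta_b|\le K_0\nu^{2/3}|\delta_b|^{2/3}. \tag{22}$$
In particular, $\langle|h\cdot\delta|\rangle\le K_0\nu^{2/3}(1+\|\delta\|^2)$ at all times.

At unsettled times before $t_2$ there is a better bound. Since $\|\xi\|\le\sigma+1$, the facts with $r_b<(1+s)/4$ form a fraction at most $K_0/(1+s)^2$. Apply (22) and Hölder's inequality to these facts, and the bound $K_0\nu^2/r_b^2$ to the others. With (21), this gives
$$\langle|h\cdot\delta|\rangle\le\frac{K_0\nu^{2/3}\|\delta\|^{2/3}}{(1+s)^{4/3}}+\frac{K_0\nu^2}{(1+s)^2}\le K_0\nu^{2/3}\|\delta\|^2 .$$
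Integrating over both kinds of times and using (18), we find that up to time $t_2$
$$Q(t)\le Q(t_1)+K_0\nu^{2/3}(2\log V+\epsilon nR).$$

The product $\epsilon n$ is constant and $\epsilon s(t_1)^2\to0$. For small $\nu$ and $\kappa$, we conclude that up to time $t_2$
$$\|\xi\|^2\le(1+\kappa)Q\le(1+\kappa)^2(\sigma+\kappa)^2+\kappa<(\sigma+1)^2. \tag{23}$$
So $\|\xi\|$ does not reach $\sigma+1$.

By (19) and (21), $\|\delta\|\ge1/K$ at unsettled times before $t_2$. By (18), these times have measure at most $Kn$. Thus $t_2\le t_1+(R+K)n$, and $[t_1,t_2]$ contains settled times of measure $Rn$. All of them lie within $O(n)$ of $t_{\rm rec}$.

**At a settled time the shift is small.** For a unit vector $w$, we have $w\cdot\langle h\rangle=\langle r_b\,w\cdot x_b\rangle$. Split this average according to (20) and apply Cauchy–Schwarz to each part. This gives $|\langle h\rangle|\le\vartheta_1\|r\|$, where
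$$\vartheta_1=\Big\|\sum_yq_yu_yu_y^\top\Big\|_{\rm op}^{1/2}+\kappa+\sqrt{\kappa+2\log V/\beta}+o(1).$$
For small $\kappa$, $\vartheta_1<1$. Since $\|r\|^2\le|\langle h\rangle|^2+\|\xi\|^2+\nu^2$, we get
$$|\langle h\rangle|\le\frac{\vartheta_1}{\sqrt{1-\vartheta_1^2}}\sqrt{\|\xi\|^2+\nu^2}.$$

Next, $m=\langle h\rangle-\langle\xi^\circ\rangle-\langle\Delta\rangle$, and $\langle\xi^\circ\rangle=o(1)$. Integrating (2) gives the identity $\langle G^{-1}\Delta\rangle=\epsilon(m-m_0)$. By (19), it follows that $|\langle\Delta\rangle|\le\kappa\|\Delta\|+o(1)$, where $\|\Delta\|\le2\sigma+2$. Together with (23), these bounds give $s\le s_*+\gamma$ for small $\kappa$ and $\nu$.

**The old and new facts are recalled.** The rows of $Z-Z_0$ lie in the span of the new keys, so $\|Z-Z_0\|_F^2=n\langle\Delta\cdot G^{-1}\Delta\rangle$. By (3),
$$\operatorname{drift}^2\le2\Lambda\,\frac nD\,(2\sigma+2)^2,$$
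which is at most $\gamma^3$ for small $\rho$. By Markov's inequality, all but a fraction $\gamma$ of the old facts have $|(Z-Z_0)e_a|\le\gamma$. Their hidden states have moved by at most $|m_0|+s_*+2\gamma$, so those with a larger margin are recalled.

Finally, $\vartheta<1$ implies $\beta>2\log V$. The point $\beta U^+\mathbf 1_y$ lies in the unit ball, so
$$f_y(u_y)\le\log\big(1+(V-1)e^{-\beta}\big)<\log2 .$$
For small $\kappa$, every new fact with $|x_b-u_{y_b}|\le\kappa$ is therefore recalled, and (20) completes the proof. ∎

### E.2 Proof of Theorem 2(b)

Fix $\kappa>0$. By Appendix B there is a constant $t_0$ with $L(t_0)\le F(u)+\kappa$ with high probability. The same bound then holds at all later times.

Cut $\mathbb R^{d+1}\setminus\{0\}$ by finitely many hyperplanes through the origin into cones on which every $\phi_y$ varies by at most $\kappa$. For any $(m,Z)$, the set of $e$ for which $(m+Ze,\nu)$ lies in a given cone is an intersection of boundedly many half-spaces. Apply (R4) for each cone and each answer. If $\rho$ is large enough, then with high probability
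$$\sup_{m,Z}\big|L(m,Z)-\mathbb E\,F(N(h))\big|\le3\kappa,\qquad h\sim\mathcal N(m,\ ZZ^\top/D).$$
By Lemma 1(1), $\mathbb E|N(h)-u|^2\le8\kappa/\lambda$ at every time $t\ge t_0$.

We claim that, as $\kappa\to0$, this inequality forces $v$, $\nu/s$ and $\|Z\|_F^2/(Ds^2)$ to zero, uniformly. Take any sequence of Gaussian laws with $\mathbb E|N(h)-u|^2\to0$. Rescale each vector $(h,\nu)$ to have second moment one, and pass to a subsequence along which the means and covariances converge. The limit is a Gaussian vector with second moment one, so it is almost surely nonzero. It lies almost surely on the half-line through $(u,0)$. A Gaussian vector supported on a half-line is constant, which proves the claim.

By (3) and (5),
$$\operatorname{avg}_a|N(h_a)-u|^2\le2v^2+\frac{8}{s^2}\Big(\frac{\Lambda\|Z\|_F^2}{D}+\nu^2\Big).$$
For small $\kappa$, this is at most $\gamma$ at every time $t\ge t_0$. ∎
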